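\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\okappa}{\overline{\kappa}}
\newcommand{\oDelta}{\overline{\Delta}_F}

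\title{A Short Convergence Proof for QuPeD:\\ Local Descent and the Cost of Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QuPeD, due to Ozkara, Singh, Data and Diggavi, is a federated algorithm in which clients train quantized personal models and cooperate by distilling through a global model. Its convergence theorem was proved by following the objective along the mean of the clients' copies of the global model, which makes every update inexact. We give a short proof that follows each client's own copy instead. Local updates are then exact descent steps, covered by the same lemma as in the centralized case. Only the averaging step can raise the objective, and it undoes at most half of the progress of the preceding round, up to a heterogeneity term. This gives the full theorem, with the original step sizes and client weights. The same approach shows that, if the decrease of the objective is measured without weights, the synchronization gap drops out of the convergence rate.
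\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), $n$ clients take gradient steps on their own data, and a server averages their models once every $\tau$ steps \cite{mcmahan}. QuPeD \cite{quped} adapts this scheme to clients that differ in data, architecture and precision. Each client trains a personal model, a vector of quantization centers, and a copy of a global model. Only the copies are averaged. The main theorem of \cite{quped} bounds the mean squared gradient over $T$ iterations, for $\tau\le\sqrt T$, by
\begin{equation}\label{eq:target}
\calO\left(\frac{\tau^2\okappa+\oDelta}{\sqrt T}+\tau^2\okappa\Big(\frac{C_1}{T}+\frac{C_2}{T^{3/2}}\Big)+\okappa\right).
\end{equation}
Here $\okappa$ and $\oDelta$ are weighted averages of the clients' gradient diversity and of the decrease in their objectives.

The proof in \cite{quped} evaluates each objective at the mean of the copies, while the clients compute gradients at their own copies. This mismatch has to be carried through three descent inequalities and two gradient estimates. It is then controlled by a recursion for the drift of the copies and a further bound on the spread of the gradients.

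We evaluate each objective at the point the client actually holds. Between synchronizations the clients then do not interact, and each of them descends on its own objective. It remains to bound the increase caused by averaging, which is, to first order, at most the distance moved times the norm of the gradient at the end of the round. Bounded diversity controls the distance. The progress made in the round controls the gradient, because a client that made little progress met a small gradient at some step and moved little afterwards.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove \eqref{eq:target} (Theorem~\ref{thm:personalized}) from three short lemmas, with no descent analysis of inexact steps. No result of \cite{quped} is used. The first lemma also gives the centralized theorem of \cite{quped} (Theorem~\ref{thm:centralized}).
\item As a by-product, we obtain the bound $\calO(\Delta/\sqrt T+\kappa)$ uniformly in $\tau\le\sqrt T$, where $\Delta$ and $\kappa$ are the unweighted averages (Theorem~\ref{thm:unweighted}). This result is not needed for \eqref{eq:target}.
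\end{itemize}

\noindent\textbf{Related work.} The closest works are \cite{quped} and its predecessor \cite{qupel}, which couples the models by a quadratic penalty. We know of no proof of \eqref{eq:target} other than the original one.

\smallskip\textit{Alternating proximal methods:} Lemma~\ref{lem:prox} is the classical pair of sufficient decrease and relative error estimates \cite{attouch,bolte}, applied to quantization in \cite{proxquant,quped}. Claim~\ref{claim:smooth} is a chain rule computation from \cite{quped}. We include both proofs.

\smallskip\textit{Local gradient methods:} Following the mean iterate and bounding the drift around it is the usual way to analyze these methods \cite{stich,khaled}; see \cite{patel} for a recent self-bounding argument along the trajectory. Lemma~\ref{lem:drift} is a drift bound of this familiar kind, and a time-averaged version of it is \cite[Lemma~1]{quped}. The comparison with the starting point of a round in Section~\ref{sec:proof3} is also standard \cite{stich}. Objectives with shared and personal variables are studied in \cite{hzk,pillutla,chen}. Those analyses allow stochastic gradients, but they concern smooth objectives and other update rules, and they do not contain \eqref{eq:target}.

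\smallskip\textit{Objectives evaluated at local copies:} This idea underlies the Lyapunov analysis of decentralized gradient descent \cite{zengyin} and the formulation of FL in \cite{hr}. Both add a consensus penalty to the objective. We use no penalty, and charge each averaging step to the round before it.

\medskip\noindent\textbf{Paper organization:} Section~\ref{sec:problem} fixes the objective and notation. Sections~\ref{sec:centralized} and~\ref{sec:personalized} give the algorithms, assumptions and theorems. The proofs are in Sections~\ref{sec:proof1}--\ref{sec:proof3}.

\section{Problem Formulation}\label{sec:problem}

Client $i\in[n]$ has a model $\bx_i\in\R^{d_i}$ and centers $\bc_i\in\R^{m_i}$, and the global model is $\bw\in\R^d$. The problem posed in \cite{quped} is to minimize $\frac1n\sum_iF_i(\bx_i,\bc_i,\bw)$, where
\begin{align*}
F_i(\bx,\bc,\bw)&=h_i(\bx,\bc,\bw)+\lambda R(\bx,\bc),\\
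h_i(\bx,\bc,\bw)&=(1-\lambda_p)\big(f_i(\bx)+f_i(\tQ_\bc(\bx))\big)+k_i(\bx,\bc,\bw),\\
k_i(\bx,\bc,\bw)&=\lambda_p\big(f_i^{KD}(\bx,\bw)+f_i^{KD}(\tQ_\bc(\bx),\bw)\big).
\end{align*}
Here $f_i$ is the training loss, $f_i^{KD}$ the distillation loss, $\tQ_\bc$ a soft quantizer, $R$ a real-valued penalty that draws the weights toward the centers, and $0<\lambda_p\le1$. The global model enters $F_i$ only through $k_i$.

\medskip\noindent\textbf{Notation.} We write $\av_i$ for $\frac1n\sum_{i=1}^n$. A map is \emph{$\ell$-smooth} if its derivative is $\ell$-Lipschitz. An $\ell$-smooth function $h$ satisfies Taylor's inequality
\begin{equation}\label{eq:taylor}
\big|h(\bu+\bd)-h(\bu)-\langle\nabla h(\bu),\bd\rangle\big|\le\tfrac\ell2\|\bd\|^2 .
\end{equation}
We write $\bu^+=\prox_{\eta r}(\by)$ for any minimizer of $r(\bu)+\frac1{2\eta}\|\bu-\by\|^2$. Its optimality condition is
\begin{equation}\label{eq:opt}
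\nabla r(\bu^+)=(\by-\bu^+)/\eta .
\end{equation}
In \cite{quped} the penalty is taken to be differentiable. If it is not, the right side of \eqref{eq:opt} is still a Fr\'echet subgradient of $r$ at $\bu^+$, and everything below holds with $\nabla r(\bu^+)$ denoting this subgradient.

\section{Centralized Quantized Training}\label{sec:centralized}

With one client and no distillation, the objective is $F_\lambda=h+\lambda R$, where $h(\bx,\bc)=f(\bx)+f(\tQ_\bc(\bx))$.

\medskip\noindent\textbf{Description of the algorithm.} Each iteration takes a proximal gradient step in $\bx$ and then one in $\bc$:
\begin{equation}\label{eq:central}
\begin{aligned}
\bx^{t+1}&=\prox_{\eta_1\lambda R(\cdot,\bc^t)}\big(\bx^t-\eta_1\nabla_\bx h(\bx^t,\bc^t)\big),\\
\bc^{t+1}&=\prox_{\eta_2\lambda R(\bx^{t+1},\cdot)}\big(\bc^t-\eta_2\nabla_\bc h(\bx^{t+1},\bc^t)\big).
\end{aligned}
\end{equation}

\noindent\textbf{Assumptions.} We keep the numbering of \cite{quped}.
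\begin{description}[itemsep=1pt]
\item[A.1] $f$ is real-valued.
\item[A.2] $f$ is $L$-smooth.\footnote{Only the upper half of \eqref{eq:taylor} is displayed in A.2 of \cite{quped}, but the proofs there use the Lipschitz gradient, as we do.}
\item[A.3] $\|\nabla f\|\le G$ everywhere.
\item[A.4] $\tQ_\bc(\bx)$ is $l_{Q_1}$-Lipschitz and $L_{Q_1}$-smooth in $\bx$, and $l_{Q_2}$-Lipschitz and $L_{Q_2}$-smooth in $\bc$.
\item[A.5] $\|\nabla_\bx\tQ_\bc(\bx)\|_F\le G_{Q_1}$ and $\|\nabla_\bc\tQ_\bc(\bx)\|_F\le G_{Q_2}$ everywhere.
\end{description}
Set
\begin{equation}\label{eq:ell}
\ell_1=L+GL_{Q_1}+G_{Q_1}Ll_{Q_1},\qquad \ell_2=GL_{Q_2}+G_{Q_2}Ll_{Q_2}.
\end{equation}

\noindent\textbf{Convergence result.}
\begin{theorem}\label{thm:centralized}
Assume \textbf{A.1}--\textbf{A.5} and run \eqref{eq:central} with $\eta_1=1/(2\ell_1)$ and $\eta_2=1/(2\ell_2)$. Put $L_{\max}=\max\{1/\eta_1,1/\eta_2\}$ and $\bG^t=\big(\nabla_\bx F_\lambda(\bx^{t+1},\bc^t),\nabla_\bc F_\lambda(\bx^{t+1},\bc^{t+1})\big)$. Then
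\[
\frac1T\sum_{t=0}^{T-1}\|\bG^t\|^2\le\frac{9L_{\max}\big(F_\lambda(\bx^0,\bc^0)-F_\lambda(\bx^T,\bc^T)\big)}{T}.
\]
\end{theorem}
This implies \cite[Theorem~1]{quped}, which has $L_{\max}^2/\min\{1/\eta_1,1/\eta_2\}$ in place of $L_{\max}$.

\section{Personalized Quantized Training via Distillation}\label{sec:personalized}

\begin{algorithm}[h]
\caption{QuPeD \cite{quped}, with all clients participating}\label{alg:quped}
\textbf{Input:} $\bx_i^0$, $\bc_i^0$ and $\bw_i^0=\bw^0$ for $i\in[n]$; gap $\tau$; step sizes $\eta_1^{(i)},\eta_2^{(i)},\eta_3$.
\begin{algorithmic}[1]
\FOR{$t=0$ \textbf{to} $T-1$, at all clients $i$ in parallel}
\STATE $\bx_i^{t+1}=\prox_{\eta_1^{(i)}\lambda R(\cdot,\bc_i^t)}\big(\bx_i^t-\eta_1^{(i)}\nabla_\bx h_i(\bx_i^t,\bc_i^t,\bw_i^t)\big)$
\STATE $\bc_i^{t+1}=\prox_{\eta_2^{(i)}\lambda R(\bx_i^{t+1},\cdot)}\big(\bc_i^t-\eta_2^{(i)}\nabla_\bc h_i(\bx_i^{t+1},\bc_i^t,\bw_i^t)\big)$
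\STATE $\bv_i^{t+1}=\bw_i^t-\eta_3\bg_i^t$, where $\bg_i^t=\nabla_\bw F_i(\bx_i^{t+1},\bc_i^{t+1},\bw_i^t)$
\STATE $\bw_i^{t+1}=\av_j\bv_j^{t+1}$ if $\tau$ divides $t+1$, and $\bw_i^{t+1}=\bv_i^{t+1}$ otherwise
\ENDFOR
\end{algorithmic}
\textbf{Output:} each $\bx_i^T$, rounded entrywise to the nearest center in $\bc_i^T$.
\end{algorithm}

\noindent\textbf{Description of the algorithm.} In lines 2--4 of Algorithm~\ref{alg:quped}, client $i$ updates the three blocks of $F_i$ in turn. The vector $\bv_i^{t+1}$ is its copy of the global model before any averaging.\footnote{The server averages the updated copies, as in the proof in \cite{quped}. The pseudocode there postpones the broadcast to the next iteration, so the copies are not overwritten at time $T$. Our proofs hold with or without this last averaging step.} We put $\bw^t=\av_i\bw_i^t$ for every $t$. A \emph{round} consists of the iterations $s\le t<\min\{s+\tau,T\}$, where $s$ is a multiple of $\tau$. Like \cite[Theorem~2]{quped}, our results concern full participation.

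\medskip\noindent\textbf{Assumptions.} Each client satisfies \textbf{A.1}--\textbf{A.5} with its own bounds $G^{(i)},G_{Q_1}^{(i)},G_{Q_2}^{(i)}$. These define $\ell_1^{(i)},\ell_2^{(i)}$ through \eqref{eq:ell}. There are two further assumptions.
\begin{description}[itemsep=1pt]
\item[A.6] Along the iterates, the vectors $\ba_i^t=\nabla_\bw F_i(\bx_i^{t+1},\bc_i^{t+1},\bw^t)$ satisfy $\|\ba_i^t-\av_j\ba_j^t\|^2\le\kappa_i$ for $0\le t<T$.
\item[A.7] $f_i^{KD}(\bx,\bw)$ is smooth in $\bx$, in $\bw$ and jointly, with constants $L_{D_1}$, $L_{D_2}$ and $L_D$. Likewise $f_i^{KD}(\tQ_\bc(\bx),\bw)$ is smooth in $\bx$, in $\bc$, in $\bw$ and jointly, with constants $L_{DQ_1}$, $L_{DQ_2}$, $L_{DQ_3}$ and $L_{DQ}$.\footnote{Joint smoothness is stated in A.7 of \cite{quped}, with $L_D$ and $L_{DQ}$ the maxima of the blockwise constants, and is used in the proof there. It does not follow from blockwise smoothness, so we regard it as part of the assumption. Any valid joint constants will do.}
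\end{description}
Put $L_w=L_{D_2}+L_{DQ_3}$, $\beta=\lambda_pL_w$ and $B=\lambda_p(L_D+L_{DQ})$. Then $F_i$ is $\beta$-smooth in $\bw$, and $k_i$ is jointly $B$-smooth.

\medskip\noindent\textbf{Convergence result.} The weight of client $i$, denoted $L^{(i)}_{\max}$ in \cite{quped}, is
\begin{align*}
M_i=\max\Big\{\tfrac1{\sqrt{18}},\ \ &\tfrac{\lambda_p}3(2+2L_{DQ_2}+L_{DQ})+(1-\lambda_p)\ell_2^{(i)},\\
&\tfrac{\lambda_p}3(4+2L_{D_1}+2L_{DQ_1}+L_D+L_{DQ})+(1-\lambda_p)\ell_1^{(i)}\Big\}.
\end{align*}
With $C_L=1+\av_iM_i^2/\min_iM_i^2\ge2$, the step sizes of \cite{quped} are given by
\begin{equation}\label{eq:steps}
\begin{gathered}
1/\eta_1^{(i)}=2\big(\lambda_p(2+L_{D_1}+L_{DQ_1})+(1-\lambda_p)\ell_1^{(i)}\big),\\
1/\eta_2^{(i)}=2\big(\lambda_p(1+L_{DQ_2})+(1-\lambda_p)\ell_2^{(i)}\big),\qquad 1/\eta_3=4\beta\sqrt{C_LT}.
\end{gathered}
\end{equation}
Every step size is at most $\gamma=\max\{1/(2\lambda_p),1/(4\beta)\}$. The quantity to be bounded is
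\[
\calG_T=\frac1T\sum_{t=0}^{T-1}\av_i\|\bG_i^t\|^2,\qquad
\bG_i^t=\big(\nabla_\bx F_i(\bx_i^{t+1},\bc_i^t,\bw^t),\ \nabla_\bc F_i(\bx_i^{t+1},\bc_i^{t+1},\bw^t),\ \ba_i^t\big).
\]
Finally, let $\Delta_i=F_i(\bx_i^0,\bc_i^0,\bw_i^0)-F_i(\bx_i^T,\bc_i^T,\bw_i^T)$, which may be negative.

\begin{theorem}[{\cite[Theorem~2]{quped}}]\label{thm:personalized}
Assume \textbf{A.1}--\textbf{A.7} and run Algorithm~\ref{alg:quped} with $\tau\le\sqrt T$ and step sizes \eqref{eq:steps}. Put $\oDelta=\av_iM_i^2\Delta_i$ and $\okappa=\av_iM_i^2\kappa_i$. Then $\calG_T$ obeys the bound \eqref{eq:target}. Explicitly,
\begin{equation}\label{eq:explicit}
\calG_T\le324\max\{1,\eta_3\}\left(\frac{2\oDelta}{\eta_3T}+40\okappa+32\gamma B^2\eta_3\tau^2\okappa\right)+432B^2\eta_3^2\tau^2\okappa .
\end{equation}
\end{theorem}

\begin{remark}[Constants]
As in \cite{quped}, each term of \eqref{eq:target} carries its own constant, which depends only on $\lambda_p,L_D,L_{DQ},L_w,C_L$. The constant of the last term $\okappa$ is absolute once $\eta_3\le1$, and one may take $C_2=0$. The numerical factors in \eqref{eq:explicit} are not optimized, and are larger than those reached inside the proof in \cite{quped}.
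\end{remark}

For $\tau$ of order $\sqrt T$, the term $\tau^2\okappa/\sqrt T$ grows with $T$. It disappears when the clients are weighted equally.

\begin{theorem}\label{thm:unweighted}
In the setting of Theorem~\ref{thm:personalized}, put $\Delta=\av_i\Delta_i$ and $\kappa=\av_i\kappa_i$, and let $\underline\eta$ be the smallest of all the step sizes. Then
\[
\calG_T\le\Big(\frac{18}{\underline\eta}+7B^2\eta_3\tau^2\Big)\Big(\frac{2\Delta}T+4\eta_3\kappa\Big)=\calO\Big(\frac\Delta{\sqrt T}+\kappa\Big).
\]
The implied constants may now also depend on $\max_iM_i$, but not on $T$ or $\tau$.
\end{theorem}

\begin{remark}[The error term]
We always have $\av_i\|\bG_i^t\|^2\ge\av_i\|\ba_i^t-\av_j\ba_j^t\|^2$. Thus $\calG_T\ge\kappa$ whenever \textbf{A.6} holds with equality.
\end{remark}

\section{Proof of Theorem~\ref{thm:centralized}}\label{sec:proof1}

We compute the smoothness constant of each block, and then analyze a single proximal step. Both facts are reused in Section~\ref{sec:proof2}.

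\begin{claim}\label{claim:smooth}
$f(\bx)+f(\tQ_\bc(\bx))$ is $\ell_1$-smooth in $\bx$ and $\ell_2$-smooth in $\bc$.
\end{claim}
\begin{proof}
Let $q$ be the quantizer as a function of $\bx$ (case $j=1$) or of $\bc$ (case $j=2$), with the other block fixed. Let $\nabla q$ be its transposed Jacobian. The gradients of $f\circ q$ at $\bu$ and $\by$ differ by
\[
\big(\nabla q(\bu)-\nabla q(\by)\big)\nabla f(q(\bu))+\nabla q(\by)\big(\nabla f(q(\bu))-\nabla f(q(\by))\big),
\]
whose norm is at most $(GL_{Q_j}+G_{Q_j}Ll_{Q_j})\|\bu-\by\|$. The term $f(\bx)$ adds $L$ when $j=1$.
\end{proof}

\begin{lemma}\label{lem:prox}
Let $\phi=h+r$, where $h$ is $\ell$-smooth and $r$ is real-valued. Let $\eta>0$ satisfy $\eta\ell\le\frac12$, and put $\bu^+=\prox_{\eta r}(\bu-\eta\nabla h(\bu))$ and $p=\phi(\bu)-\phi(\bu^+)$. Then
\[
\|\bu^+-\bu\|^2\le4\eta p\qquad\text{and}\qquad\|\nabla\phi(\bu^+)\|^2\le9p/\eta .
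\]
\end{lemma}
\begin{proof}
Put $\bd=\bu^+-\bu$. Comparing $\bu^+$ with $\bu$ in the definition of $\prox$ gives $r(\bu^+)+\langle\nabla h(\bu),\bd\rangle+\frac1{2\eta}\|\bd\|^2\le r(\bu)$. With \eqref{eq:taylor} this yields $p\ge(\frac1{2\eta}-\frac\ell2)\|\bd\|^2\ge\frac1{4\eta}\|\bd\|^2$. By \eqref{eq:opt}, $\nabla\phi(\bu^+)=\nabla h(\bu^+)-\nabla h(\bu)-\bd/\eta$. The norm of this vector is at most $\frac3{2\eta}\|\bd\|\le3\sqrt{p/\eta}$.
\end{proof}

By Claim~\ref{claim:smooth}, the lemma applies to both steps in \eqref{eq:central}. Hence $\|\bG^t\|^2\le9L_{\max}\big(F_\lambda(\bx^t,\bc^t)-F_\lambda(\bx^{t+1},\bc^{t+1})\big)$, and summing over $t$ proves Theorem~\ref{thm:centralized}.\qed

\section{Proof of Theorem~\ref{thm:personalized}}\label{sec:proof2}

We first bound the gradients by the progress of the local steps. We then bound how much of this progress is lost through averaging, and sum over the rounds. By \eqref{eq:steps}, the hypothesis $\tau\le\sqrt T$ says that
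\begin{equation}\label{eq:small}
\sqrt{C_L}\,\beta\eta_3\tau\le\tfrac14 .
\end{equation}

\subsection{Sufficient Decrease}\label{sec:decrease}

Lines 2--4 move client $i$ from $(\bx_i^t,\bc_i^t,\bw_i^t)$ to $(\bx_i^{t+1},\bc_i^{t+1},\bv_i^{t+1})$. Let $\delta_i^t$ be the distance between these two points. Let the \emph{progress} $p_i^t$ be the value of $F_i$ at the first point minus its value at the second.

By Claim~\ref{claim:smooth} and \textbf{A.7}, the function $h_i$ is smooth in its three blocks with constants
\[
(1-\lambda_p)\ell_1^{(i)}+\lambda_p(L_{D_1}+L_{DQ_1}),\qquad(1-\lambda_p)\ell_2^{(i)}+\lambda_pL_{DQ_2},\qquad\beta .
\]
By \eqref{eq:steps}, Lemma~\ref{lem:prox} applies to each of lines 2--4, with $r$ constant in line 4. The three decreases are therefore nonnegative, and they add up to $p_i^t$. The first inequality of the lemma gives
\begin{equation}\label{eq:local}
(\delta_i^t)^2\le4\gamma p_i^t,\qquad\|\bg_i^t\|^2\le4p_i^t/\eta_3 .
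\end{equation}
Put $\underline\eta_i=\min\{\eta_1^{(i)},\eta_2^{(i)},\eta_3\}$, and let $\widehat\bG_i^t$ be $\bG_i^t$ with $\bw_i^t$ in place of $\bw^t$. The second inequality of the lemma for lines 2 and 3, and the first for line 4, give $\|\widehat\bG_i^t\|^2\le9p_i^t/\underline\eta_i$. Only $k_i$ depends on $\bw$, so each of the three blocks of $\bG_i^t-\widehat\bG_i^t$ has norm at most $B\|\bw_i^t-\bw^t\|$. Hence
\begin{equation}\label{eq:grad}
\|\bG_i^t\|^2\le18p_i^t/\underline\eta_i+6B^2\|\bw_i^t-\bw^t\|^2 .
\end{equation}

For a given round, let $P_i$ be the sum of $p_i^t$ over its iterations. If the round ends with averaging at time $b$, define the \emph{cost of averaging}
\[
J_i=F_i(\bx_i^b,\bc_i^b,\bw^b)-F_i(\bx_i^b,\bc_i^b,\bv_i^b).
\]
There are at most $T/\tau$ such rounds, each of exactly $\tau$ iterations. Adding up all the changes in $F_i$, we get
\begin{equation}\label{eq:account}
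\sum_{t=0}^{T-1}p_i^t=\Delta_i+\sum_{\text{averaging steps}}J_i .
\end{equation}

\subsection{Increase Due to Averaging}

Put $\be_i^t=\bv_i^t-\bw^t$ for $1\le t\le T$. For $t<T$, the difference $\bw_i^t-\bw^t$ is zero if $\tau$ divides $t$, and is $\be_i^t$ otherwise. On tuples $\by=(\by_1,\dots,\by_n)$ we use the norm $\|\by\|_M=(\av_iM_i^2\|\by_i\|^2)^{1/2}$.

\begin{lemma}\label{lem:drift}
$D:=\max_{1\le t\le T}\|\be^t\|_M\le2\eta_3\tau\sqrt{\okappa}$.
\end{lemma}
\begin{proof}
Let $\Pi$ subtract from each entry of a tuple the mean of the entries. Since $\|\av_i\by_i\|^2\le\|\by\|_M^2/\min_iM_i^2$, we have $\|\Pi\by\|_M\le(1+\sqrt{C_L-1})\|\by\|_M\le2\sqrt{C_L}\|\by\|_M$. Moreover $\|\Pi\ba^t\|_M\le\sqrt{\okappa}$ by \textbf{A.6}, and $\|\bg^t-\ba^t\|_M\le\beta D$ by smoothness. All copies agree at the start of a round, so each $\be^t$ is a sum of at most $\tau$ terms $-\eta_3\Pi\bg^j$. By \eqref{eq:small},
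\[
D\le\eta_3\tau\big(\sqrt{\okappa}+2\sqrt{C_L}\,\beta D\big)\le\eta_3\tau\sqrt{\okappa}+D/2 .\qedhere
\]
\end{proof}

The next lemma concerns a single client and does not use \textbf{A.6}.

\begin{lemma}\label{lem:cost}
If a round ends with averaging at time $b$, then
\[
J_i\le\frac{P_i}2+\Big(\frac5{\eta_3\tau}+4\gamma B^2\tau\Big)\|\be_i^b\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\by=\nabla_\bw F_i(\bx_i^b,\bc_i^b,\bv_i^b)$. Some iteration $t$ of the round has $p_i^t\le P_i/\tau$, so $\|\bg_i^t\|^2\le4P_i/(\eta_3\tau)$ by \eqref{eq:local}. The vectors $\bg_i^t$ and $\by$ are values of the $B$-Lipschitz map $\nabla_\bw k_i$ at two points whose distance is at most $\sum_{j=t}^{b-1}\delta_i^j$. This sum is at most $2\sqrt{\gamma\tau P_i}$, by \eqref{eq:local} and Cauchy--Schwarz. Therefore
\[
\|\by\|^2\le2\|\bg_i^t\|^2+2\|\by-\bg_i^t\|^2\le8P_i\Big(\frac1{\eta_3\tau}+\gamma B^2\tau\Big).
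\]
By \eqref{eq:taylor} and the arithmetic--geometric mean inequality,
\[
J_i\le\|\by\|\,\|\be_i^b\|+\frac\beta2\|\be_i^b\|^2\le\frac{P_i}2+\Big(\frac4{\eta_3\tau}+4\gamma B^2\tau+\frac\beta2\Big)\|\be_i^b\|^2 .
\]
Finally, $\beta/2\le1/(\eta_3\tau)$ by \eqref{eq:small}.
\end{proof}

\subsection{Bound on the Gradient}

Let $\overline p=\frac1T\sum_t\av_iM_i^2p_i^t\ge0$. Multiply \eqref{eq:account} by $M_i^2/T$, average over $i$, and apply Lemma~\ref{lem:cost} to each of the at most $T/\tau$ averaging steps:
\[
\overline p\le\frac{\oDelta}T+\frac{\overline p}2+\Big(\frac5{\eta_3\tau^2}+4\gamma B^2\Big)D^2 .
\]
By Lemma~\ref{lem:drift},
\begin{equation}\label{eq:progress}
0\le\frac{\overline p}{\eta_3}\le\frac{2\oDelta}{\eta_3T}+40\okappa+32\gamma B^2\eta_3\tau^2\okappa .
\end{equation}
The definition of $M_i$ gives $1\le18M_i^2$ and $\max\{1/\eta_1^{(i)},1/\eta_2^{(i)}\}\le3M_i\le18M_i^2$. Thus $1/\underline\eta_i\le18M_i^2\max\{1,\eta_3\}/\eta_3$, and averaging \eqref{eq:grad} over $i$ and $t$ yields
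\[
\calG_T\le324\max\{1,\eta_3\}\,\frac{\overline p}{\eta_3}+108B^2D^2 .
\]
Inserting \eqref{eq:progress} and Lemma~\ref{lem:drift} proves \eqref{eq:explicit}. The bracket in \eqref{eq:explicit} is nonnegative by \eqref{eq:progress}, so we may replace $\max\{1,\eta_3\}$ by the constant $\max\{1,\gamma\}$. Substituting $\eta_3=1/(4\beta\sqrt{C_LT})$ then gives \eqref{eq:target}.\qed

\section{Proof of Theorem~\ref{thm:unweighted}}\label{sec:proof3}

We use Section~\ref{sec:decrease}, but neither Lemma~\ref{lem:drift} nor Lemma~\ref{lem:cost}. With equal weights, the common part of the clients' gradients contributes nothing to the first-order cost of averaging, because $\av_i\be_i^t=0$.

\subsection{Increase Due to Averaging}

Since $C_L\ge2$, \eqref{eq:small} gives $\beta\eta_3\tau\le\frac15$. Applying \eqref{eq:taylor} to line 4, we get $p_i^t\ge\eta_3(1-\beta\eta_3/2)\|\bg_i^t\|^2\ge\frac9{10}\eta_3\|\bg_i^t\|^2$.

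Fix a round starting at $s$, and put $P=\av_iP_i$ and $S=(\frac{10}9\eta_3\tau P)^{1/2}$. The mean of a tuple minimizes the mean squared distance to its entries. So, for every $t$ in the round,
\begin{equation}\label{eq:spread}
\av_i\|\be_i^{t+1}\|^2\le\av_i\|\bv_i^{t+1}-\bw^s\|^2\le\eta_3^2\tau\sum_{j=s}^t\av_i\|\bg_i^j\|^2\le S^2 .
\end{equation}
Suppose the round ends with averaging at time $b$. The vector $\bd=\bw^b-\bw^{b-1}=-\eta_3\av_i\bg_i^{b-1}$ has $\|\bd\|\le S$, by the last inequality in \eqref{eq:spread}. Expanding both terms of $J_i$ around $\bw^{b-1}$ by \eqref{eq:taylor} gives
\[
J_i\le-\langle\ba_i^{b-1},\be_i^b\rangle+\tfrac\beta2\|\bd\|^2+\tfrac\beta2\|\bd+\be_i^b\|^2 .
\]
Average over $i$. As $\av_i\be_i^b=0$, we may subtract $\av_j\ba_j^{b-1}$ from $\ba_i^{b-1}$, and the cross term in the last square vanishes. By \textbf{A.6} and \eqref{eq:spread},
\[
\av_iJ_i\le\sqrt\kappa\,S+\tfrac32\beta S^2\le\big(\tfrac16P+\tfrac53\eta_3\tau\kappa\big)+\tfrac13P\le\tfrac12P+2\eta_3\tau\kappa .
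\]

\subsection{Bound on the Gradient}

Let $p=\frac1T\sum_t\av_ip_i^t$. The last display and \eqref{eq:account} give $0\le p\le2\Delta/T+4\eta_3\kappa$. By \eqref{eq:spread}, the sum of $\av_i\|\bw_i^t-\bw^t\|^2$ over a round is at most $\tau S^2=\frac{10}9\eta_3\tau^2P$. Averaging \eqref{eq:grad} therefore yields
\[
\calG_T\le\big(18/\underline\eta+7B^2\eta_3\tau^2\big)\,p .
\]
The factor in front of $p$ is $\calO(\sqrt T)$, by \eqref{eq:steps} and $\tau^2\le T$.\qed

\begin{thebibliography}{99}

\bibitem{attouch}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
{\em Math. Program.}, 137:91--129, 2013.

\bibitem{proxquant}
Y.~Bai, Y.-X. Wang, and E.~Liberty.
ProxQuant: Quantized neural networks via proximal operators.
In {\em International Conference on Learning Representations}, 2019.

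\bibitem{bolte}
J.~Bolte, S.~Sabach, and M.~Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
{\em Math. Program.}, 146:459--494, 2014.

\bibitem{chen}
Y.~Chen, L.~Cao, K.~Yuan, and Z.~Wen.
Sharper convergence guarantees for federated learning with partial model personalization.
arXiv:2309.17409, 2023.

\bibitem{hr}
F.~Hanzely and P.~Richt\'arik.
Federated learning of a mixture of global and local models.
arXiv:2002.05516, 2020.

\bibitem{hzk}
F.~Hanzely, B.~Zhao, and M.~Kolar.
Personalized federated learning: A unified framework and universal optimization techniques.
{\em Transactions on Machine Learning Research}, 2023. arXiv:2102.09743.

\bibitem{khaled}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik.
First analysis of local GD on heterogeneous data.
arXiv:1909.04715, 2019.

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y~Arcas.
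Communication-efficient learning of deep networks from decentralized data.
In {\em Artificial Intelligence and Statistics}, pages 1273--1282, 2017.

\bibitem{quped}
K.~Ozkara, N.~Singh, D.~Data, and S.~Diggavi.
QuPeD: Quantized personalization via distillation with applications to federated learning.
arXiv:2107.13892, 2021.

\bibitem{qupel}
K.~Ozkara, N.~Singh, D.~Data, and S.~Diggavi.
QuPeL: Quantized personalization with applications to federated learning.
arXiv:2102.11786, 2021.

\bibitem{patel}
K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang.
What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity.
arXiv:2607.14731, 2026.

\bibitem{pillutla}
K.~Pillutla, K.~Malik, A.~Mohamed, M.~Rabbat, M.~Sanjabi, and L.~Xiao.
Federated learning with partial model personalization.
In {\em International Conference on Machine Learning}, 2022. arXiv:2204.03809.

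\bibitem{stich}
S.~U. Stich.
Local SGD converges fast and communicates little.
In {\em International Conference on Learning Representations}, 2019. arXiv:1805.09767.

\bibitem{zengyin}
J.~Zeng and W.~Yin.
On nonconvex decentralized gradient descent.
{\em IEEE Trans. Signal Process.}, 66(11), 2018. arXiv:1608.05766.

\end{thebibliography}
\end{document}
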